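# The Matrix–Vector Cost of Efficient Noise Variance Estimation in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods for Gaussian process training are usually compared by the matrix–vector products (MVPs) they spend on a gradient. We ask how accurate the trained hyperparameter can be for a given total number of MVPs. We consider estimating the noise variance $\theta$ from $y\sim\mathcal N(0,K+\theta I)$. Here $K$ is an arbitrary positive semidefinite matrix available only through exact MVPs, and the spectrum of $K+\theta I$ lies in a known interval $[1,\kappa]$ with $\kappa\ge4$. As the dimension grows, with $\kappa$ and the expected number $m\ge1$ of MVPs fixed, the minimax ratio of the mean squared error to the Cramér–Rao bound is
$$1+\Theta\big(\sqrt\kappa/m+\kappa^2/m^4\big).$$
The lower bound covers all adaptive randomized algorithms. The upper bound uses a deterministic number of MVPs, and it extends to smooth families with several hyperparameters when a pilot estimate is supplied. For spectra near the semicircle law we find the exact constant as $m\to\infty$. It is attained by distributing the depths of the probe vectors according to a geometric law of the form proposed by Xu, Cai, Huang, Chow and Xi for randomized truncation.

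**Key words.** Gaussian processes, Krylov subspace methods, trace estimation, Fisher information, query complexity

**AMS subject classifications.** 60G15, 62F12, 65F10, 68Q17

## 1. Introduction

Training a large Gaussian process (GP) means optimizing an objective that can only be evaluated approximately. For data $y\sim\mathcal N(0,A(\theta))$ in $\mathbb R^n$, the gradient of the log marginal likelihood, or score, has components
$$\tfrac12\Big(y^\top A^{-1}B_iA^{-1}y-\operatorname{tr}(A^{-1}B_i)\Big),\qquad B_i=\frac{\partial A}{\partial\theta_i}.\tag{1.1}$$
Matrix-free methods approximate (1.1) with Krylov iterations and random probes [8, 19]. Stopping the iterations early introduces bias, and stopping them at random exchanges bias for variance [12, 13].

Xu, Cai, Huang, Chow and Xi [20] develop the second approach into preconditioned truncated single-sample (PTSS) estimators. They bound the variance in terms of the condition number $\kappa$ and show that a geometric truncation law, which they call $\Gamma$-optimal, minimizes the bound. They then compare training methods at matched expected numbers of matrix–vector products (MVPs). This leaves open what any other method could achieve with the same budget.

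The natural benchmark for a trained hyperparameter is the Cramér–Rao bound $F^{-1}$, where
$$F_{ik}=\tfrac12\operatorname{tr}(A^{-1}B_iA^{-1}B_k)$$
is the Fisher information. Several upper bounds are known. Stein, Chen and Anitescu [16] showed that $N$ probes with exact solves inflate $F^{-1}$ by a factor of at most $1+(\kappa+1)^2/(4\kappa N)$. A symmetrized trace estimator reduces this to $1+1/N$ when a factorization of $A$ is available [9, 16]. Unbiased estimating equations that avoid exact solves appear in [2, 17].

On the lower bound side, Chewi et al. [5] showed that approximating $\operatorname{tr}A^{-1}$ to within the order of $\|A^{-1}\|_F$ needs $\Omega(\sqrt\kappa\log n)$ MVPs for large $n$; see also [7]. For the noise variance, this is the accuracy at which the error in (1.1) matches its statistical fluctuation. Their bound does not apply to training, since an estimator need not evaluate the score. We know of no earlier MVP lower bound for the estimation problem itself.

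In this paper we determine the trade-off between MVPs and statistical error for the noise variance, where $A=K+\theta I$. We work in exact arithmetic and assume $I\preceq A\preceq\kappa I$ with $\kappa\ge4$ known. We let $n\to\infty$ with $\kappa$ and the expected total number $m$ of MVPs fixed. There are two main results.

1. The minimax ratio of the mean squared error to $F^{-1}$ is $1+\Theta(\sqrt\kappa/m+\kappa^2/m^4)$ for every $m\ge1$ (Theorem 5.1). For $0<\delta\le1$, a ratio of $1+\delta$ therefore costs $\Theta(\sqrt\kappa/\delta)$ MVPs. This is independent of $n$, so for large $n$ the whole estimation is cheaper than one statistically accurate evaluation of the trace in (1.1).
2. As $m\to\infty$, the coefficient of $1/m$ lies between $\sqrt\kappa/2-2$ and $\pi\sqrt\kappa/4+2$. Near the semicircle law it is exactly $\rho^2(1+\rho^2)/(1-\rho^2)$, where $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and geometrically distributed probe depths attain it (Theorem 5.2).

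The lower bounds concern general positive semidefinite matrices $K$ accessed only through MVPs. They do not cover methods that read kernel entries, such as the preconditioner in the experiments of [20].

Section 2 defines the model and collects the tools. Section 3 constructs the estimators, and Section 4 proves the lower bounds. Section 5 combines them and discusses the depth distribution. Section 6 concludes.

## 2. Background

### 2.1. Estimation under an MVP budget

Fix $\kappa\ge4$. Let $\mathcal C_n$ be the set of pairs $(K,\theta)$, with $K$ of order $n$, such that
$$K\succeq0,\qquad\theta\ge0,\qquad I\preceq A:=K+\theta I\preceq\kappa I .$$
The Fisher information is $F=\frac12\operatorname{tr}A^{-2}$.

An *estimator with budget $m$* is a measurable randomized algorithm that knows $n$ and $\kappa$ and receives $y\sim\mathcal N(0,A)$. It requests products $v\mapsto Kv$ adaptively and returns $\hat\theta$. Its expected number of products must be at most $m$ on every instance, and all other computation is free. Define
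$$R_n(m,\kappa)=\inf_{\hat\theta}\ \sup_{(K,\theta)\in\mathcal C_n}F\cdot\mathbb E(\hat\theta-\theta)^2 .$$
Let $R^-(m,\kappa)$ and $R^+(m,\kappa)$ be its lower and upper limits as $n\to\infty$.

We also use a local version. Restrict $\mathcal C_n$ to instances for which the empirical eigenvalue distribution of $A$ is within Wasserstein-1 distance $\varepsilon$ of the semicircle law $\sigma$ on $[1,\kappa]$. Taking the lower and upper limits in $n$, and then letting $\varepsilon\downarrow0$, defines $R^\pm_{\rm sc}(m,\kappa)$. Clearly $R^\pm_{\rm sc}\le R^\pm$.

**Notation.** The letters $c,C$, with or without subscripts, denote positive absolute constants. Constants in asymptotic notation for $n\to\infty$ may depend on all fixed quantities. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$.

### 2.2. Chebyshev polynomials and the semicircle law

Put
$$a=\frac{\kappa+1}2,\quad b=\frac{\kappa-1}4,\quad u(\lambda)=\frac{a-\lambda}{2b},\quad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\Lambda=\frac{\rho^2}{1-\rho^2}.$$
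Then $u_0:=u(0)=(\rho+\rho^{-1})/2$, $\rho\le e^{-2/\sqrt\kappa}$, and $\sqrt\kappa/16\le\Lambda\le\sqrt\kappa/4$.

Let $T_d$ and $U_d$ be the Chebyshev polynomials of the first and second kind. With $u=\cos\phi$ we have $d\sigma=\frac2\pi\sin^2\phi\,d\phi$, and the polynomials $U_l(u(\lambda))$ are orthonormal for $\sigma$. Their generating function gives
$$\frac1\lambda=\frac\rho b\sum_{l\ge0}\rho^lU_l(u(\lambda)).\tag{2.1}$$
Consequently,
$$\int\frac{d\sigma}\lambda=\frac\rho b,\qquad S:=\int\frac{d\sigma}{\lambda^2}=\frac\Lambda{b^2}=\frac{\rho}{b\sqrt\kappa},\qquad\int\frac{\lambda-a}{b}\,\frac{d\sigma}{\lambda^2}=-2\rho S.\tag{2.2}$$

### 2.3. Probabilistic tools

We use four standard facts.

**(P1) Quadratic forms.** If $z$ is standard Gaussian, then $z^\top Mz$ has mean $\operatorname{tr}M$ and variance at most $2\|M\|_F^2$, with equality for symmetric $M$. If the dimension is $O(n)$ and $\|M\|=O(1)$, its fourth central moment is $O(n^2)$. In that case a deviation larger than $\eta n^{3/5}$ is negligible for each fixed $\eta>0$ [14].

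**(P2) The van Trees inequality** [10]. Let $p_t$, $|t|\le t_0$, be densities that are continuously differentiable in $t$, with Fisher information at most $\mathcal I$. Then every estimator satisfies
$$\sup_t\mathbb E_t(\hat t-t)^2\ge(\mathcal I+\pi^2/t_0^2)^{-1}.$$

**(P3) The Gaussian orthogonal ensemble** [1, 6]. Let $G_0$ be symmetric with independent centered Gaussian entries, of variance $2/n$ on the diagonal and $1/n$ above it. Then $\mathbb P(\|G_0\|>2+t)\le2e^{-nt^2/4}$. Outside a negligible event, the eigenvalue distribution of $G_0$ is within Wasserstein-1 distance $o(1)$ of the semicircle law on $[-2,2]$.

**(P4) Wishart matrices** [4]. Let $W$ be standard Wishart of fixed order with $\nu$ degrees of freedom. As $\nu\to\infty$, the matrix $(W-\nu I)/\sqrt\nu$ converges in total variation to a symmetric matrix with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it.

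## 3. Polynomial score estimators

We replace $A^{-1}$ in the first term of (1.1) by a polynomial. We then subtract an unbiased estimate of the mean of this *modified* term. As in [2, 17], the resulting estimating function is unbiased however crude the approximation is. The construction applies to general hyperparameters, under the following assumption.

**Assumption A.** The set $\Theta\subset\mathbb R^p$ is fixed, compact and convex. The symmetric family $A(t)$, $t\in\Theta$, is $C^3$, and its derivatives of orders $0$ to $3$ have norm $O(1)$. At the true parameter $\theta$ we have $I\preceq A\preceq\kappa I$ and $\|F^{-1}\|=O(1/n)$. A pilot $\tilde\theta\in\Theta$ is given, possibly depending on $y$, with
$$\mathbb P\big(\|\tilde\theta-\theta\|>n^{-2/5}\big)=O(n^{-2}).$$

All remainders below are uniform over instances that share the constants in this assumption.

For the noise variance, take $\Theta=[0,\kappa]$ and
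$$\tilde\theta=\text{the point of }[0,\kappa]\text{ nearest to }\big(\|y\|^2-z^\top Kz\big)/n,\tag{3.1}$$
with $z$ standard Gaussian. This pilot costs one MVP. By (P1), Assumption A holds uniformly on $\mathcal C_n$, and
$$F\cdot\mathbb E(\tilde\theta-\theta)^2\le\frac n2\cdot\frac{4\kappa^2}n=2\kappa^2.\tag{3.2}$$

Our estimators have the following form. Let $M_i(t)$ be symmetric matrices. Let $\hat\tau_i(t)$ and $\hat J_{ik}(t)$ be quadratic forms in a fixed number of standard Gaussian probes independent of $y$, with additive constants allowed. All matrices involved are fixed polynomials in $A(t),B_1(t),\dots,B_p(t)$. We require
$$\mathbb E\hat\tau_i(t)=\operatorname{tr}\big(M_i(t)A(t)\big),\qquad\mathbb E\hat J_{ik}(t)=\operatorname{tr}\big(M_i(t)B_k(t)\big).$$
Set
$$\Psi_i(t)=y^\top M_i(t)y-\hat\tau_i(t),\qquad\hat\theta=\tilde\theta+\hat J(\tilde\theta)^{-1}\Psi(\tilde\theta).\tag{3.3}$$
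If $\hat J(\tilde\theta)$ is singular or the step is longer than 1, we return $\tilde\theta$ instead. The next proposition is the usual one-step argument [18, Section 5.7], with control of second moments.

**Proposition 3.1.** *Under Assumption A, let $J=\mathbb E\hat J(\theta)$ and $V=\operatorname{Cov}\Psi(\theta)$. If $\|J^{-1}\|=O(1/n)$, then*
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top=J^{-1}VJ^{-\top}+o(1/n).$$

*Proof.* We have $\mathbb E\Psi_i(t)=\operatorname{tr}\big(M_i(t)(A(\theta)-A(t))\big)$. Hence $\Psi(\theta)$ has mean $0$, and its Jacobian $\Psi'(\theta)$ has mean $-J$. Outside an event of probability $O(n^{-2})$, the following hold:

- $\|\tilde\theta-\theta\|\le n^{-2/5}$;
- $y$ and the probes have squared norm $O(n)$;
- $\Psi(\theta)$, $\Psi'(\theta)$ and $\hat J(\theta)$ are within $n^{3/5}$ of their means.

The second derivatives of $\Psi$ and the first derivatives of $\hat J$ are then $O(n)$ on $\Theta$. Taylor's theorem gives
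$$\Psi(\tilde\theta)=\Psi(\theta)-J(\tilde\theta-\theta)+O(n^{1/5}),\qquad\hat J(\tilde\theta)=J+O(n^{3/5}).$$
Thus $\hat\theta-\theta=J^{-1}\Psi(\theta)+O(n^{-4/5})$. The exceptional event contributes $o(1/n)$ to the second moments, because $\hat\theta-\theta$ is bounded and $\mathbb E\|J^{-1}\Psi(\theta)\|^4=O(n^{-2})$. ∎

### 3.1. General hyperparameters

We need a relative approximation of $\lambda^{-1/2}$ that stays positive even at low degree.

**Lemma 3.2.** *For each integer $d\ge1$ there is a polynomial $s_d$ of degree less than $d$ such that, on $[1,\kappa]$,*
$$|\sqrt\lambda\,s_d(\lambda)-1|\le\min\{1,2\rho^d\}.$$
*If $d\le\sqrt\kappa$, then also $\sqrt\lambda\,s_d(\lambda)\ge d/(3\sqrt\kappa)$.*

*Proof.* Write $T(\lambda)=T_d(u(\lambda))$ and define
$$s_d(\lambda)=\frac2\pi\int_0^\infty\Big(1-\frac{T(\lambda)}{T(-t^2)}\Big)\frac{dt}{\lambda+t^2}.$$
The integrand is a polynomial in $\lambda$ of degree less than $d$, with integrable coefficients. We have $|T|\le1$ on $[1,\kappa]$ and $T(-t^2)\ge T(0)\ge\max\{1,\rho^{-d}/2\}$. Since $\frac2\pi\int_0^\infty(\lambda+t^2)^{-1}dt=\lambda^{-1/2}$, the first claim follows.

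The integrand is nonnegative. For $t\ge\sqrt\kappa/d$ we have $u(-t^2)\ge1+2/d^2$. The inequality $T_d(1+x)\ge1+d^2x$ then gives $T(-t^2)\ge3$. Therefore
$$\sqrt\lambda\,s_d(\lambda)\ge\frac4{3\pi}\arctan\frac{d\sqrt\lambda}{\sqrt\kappa}\ge\frac d{3\sqrt\kappa}.\qquad∎$$

**Theorem 3.3 (Upper bound for general hyperparameters).** *Let Assumption A hold and let $m\ge Cp$. There is an estimator (3.3) that uses at most $m$ products with the matrices $A(\tilde\theta),B_1(\tilde\theta),\dots,B_p(\tilde\theta)$ and satisfies, as $n\to\infty$,*
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\preceq\Big(1+C\frac{p\sqrt\kappa}m+C\frac{p^4\kappa^2}{m^4}+o(1)\Big)F^{-1}.$$

*Proof.* Choose $s=s_d$, and put $M_i=s(A)^2B_is(A)^2$ and $w(\lambda)=\lambda s(\lambda)^2$. Suppose that $\lambda s^4=\sum_\ell\varphi_\ell\chi_\ell$ for some polynomials $\varphi_\ell,\chi_\ell$. With independent probes, set
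$$\hat\tau_i=\sum_\ell\frac1{N_\ell}\sum_{r=1}^{N_\ell}z_{\ell r}^\top\varphi_\ell(A)B_i\chi_\ell(A)z_{\ell r},\qquad\hat J_{ik}=\big(s(A)^2B_iz\big)^\top B_ks(A)^2z.$$
These have the required means. A probe at level $\ell$ costs at most $\max\{\deg\varphi_\ell,\deg\chi_\ell\}+p$ products. The data term and $\hat J$ together cost at most $Cpd$.

Fix $v\in\mathbb R^p$. Let $E$ be the matrix $A^{-1/2}(\sum_iv_iB_i)A^{-1/2}$ written in an eigenbasis of $A$, and put $w_j=w(\lambda_j)$. Then
$$v^\top Fv=\tfrac12\sum_{j,k}E_{jk}^2,\qquad v^\top Jv=\sum_{j,k}E_{jk}^2w_jw_k.$$
By (P1),
$$v^\top Vv\le2\sum_{j,k}E_{jk}^2\Big(w_j^2w_k^2+\sum_\ell\frac{\lambda_j\varphi_\ell(\lambda_j)^2\,\lambda_k\chi_\ell(\lambda_k)^2}{N_\ell}\Big).\tag{3.4}$$
The matrix $J$ is symmetric, and $J\succeq2w_{\min}^2F$, where $w_{\min}=\min_{[1,\kappa]}w$. Hence, for $\gamma>0$,
$$V\preceq2\gamma J\quad\Longrightarrow\quad J^{-1}VJ^{-1}\preceq\gamma\,w_{\min}^{-2}F^{-1}.\tag{3.5}$$

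*Small budgets.* Let $d\le\sqrt\kappa$, and use a single probe with $(\varphi,\chi)=(s,\lambda s^3)$. Then $\lambda\varphi^2=w$, $\lambda\chi^2=w^3$ and $w\le4$. So (3.4) allows $\gamma=32$. By Lemma 3.2, the factor in (3.5) is at most $C\kappa^2/d^4$. The cost is at most $C_1pd$.

*Large budgets.* We use a multilevel trace estimator, as in [11], with each level written as a product. Let $N\ge2$ be an integer. Put $L=\lceil\log N\rceil$, $\bar s_\ell=s_{\ell\lceil\sqrt\kappa\rceil}$ and $s=\bar s_L$. Take
$$(\varphi_\ell,\chi_\ell)=\begin{cases}(\bar s_1,\ \bar s_1),&\ell=0,\\(\bar s_{\ell+1}+\bar s_\ell,\ \bar s_{\ell+1}-\bar s_\ell),&1\le\ell<L,\\(s,\ s(\lambda s^2-1)),&\ell=L,\end{cases}\qquad N_\ell=\lceil Ne^{-2\ell}\rceil.$$
The products telescope to $\lambda s^4$. Lemma 3.2 gives
$$\sqrt\lambda\,|\varphi_\ell|\le C,\qquad\sqrt\lambda\,|\chi_\ell|\le Ce^{-2\ell},\qquad|\sqrt w-1|\le\min\{0.3,\,2/N^2\}.$$
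The inner sum in (3.4) is therefore at most $C/N$, and the factor in (3.5) is at most $1+C/N$. Since $\sum_\ell(\ell+1)N_\ell\le C(N+L^2)\le CN$, the cost is at most $C_2pN\sqrt\kappa$.

If $m\ge2C_2p\sqrt\kappa$, use the second construction with $N=\lfloor m/(C_2p\sqrt\kappa)\rfloor$. Otherwise use the first with $d=\lfloor\min\{\sqrt\kappa,m/(C_1p)\}\rfloor$, which is at least $cm/p$. Proposition 3.1 gives the result. ∎

A fixed preconditioner $HH^\top$, independent of $y$, is included by passing to $H^{-1}y$ and $H^{-1}A(t)H^{-\top}$. This leaves $F$ unchanged. If the transformed family satisfies Assumption A, the theorem holds with its value of $\kappa$.

### 3.2. Nested probes for the noise variance

When $B=I$, two savings improve the constant. First, $j$ products determine $z^\top g(A)z$ for every polynomial $g$ of degree at most $2j$. Second, a probe run to depth $j$ also serves all smaller depths.

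Fix $\kappa$. Let $h_0,h_1,\dots$ be polynomials with $\deg h_j\le2j$, uniformly bounded on $[1,\kappa]$. Let $e_0\ge e_1\ge\dots>0$ satisfy $e_j=O(\rho^{2j})$. For large $m$, put
$$L=\lfloor\sqrt m\rfloor,\qquad N=\frac{m-2L}{\sum_{j\ge0}e_j},\qquad N_j=\lceil Ne_{j-1}\rceil\quad(1\le j\le L),\tag{3.6}$$
and set $1/N_0=0$. The number $N_j$ counts the probes that reach depth $j$.

**Theorem 3.4 (Variance with nested probes).** *For large $m$ there is an estimator using at most $m$ MVPs such that, uniformly on $\mathcal C_n$,*
$$F\cdot\mathbb E(\hat\theta-\theta)^2=1+\sum_{j=1}^L\Big(\frac1{N_j}-\frac1{N_{j-1}}\Big)\frac{\|A^{-1}-h_{j-1}(A)\|_F^2}{\|A^{-1}\|_F^2}+O(\rho^L)+o(1).\tag{3.7}$$
*Here $o(1)$ refers to $n\to\infty$, and the constant in $O(\rho^L)$ is independent of $m$ and $n$. If each quotient of norms is replaced by $e_{j-1}^2$, the sum is at most $(\Gamma+o(1))/m$ as $m\to\infty$, where*
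$$\Gamma=\Big(\sum_{j\ge0}e_j\Big)\Big(\sum_{j\ge0}\frac{e_j^2-e_{j+1}^2}{e_j}\Big).\tag{3.8}$$

*Proof.* Let $h(\lambda)=\big(1-T_L(u(\lambda))/T_L(u_0)\big)/\lambda$. This polynomial has degree $L-1$, and $|\lambda h-1|\le2\rho^L$ on $[1,\kappa]$. Replace $h_L$ by $f=\lambda h^2$. Use (3.3) with the pilot (3.1) and
$$M=h(A)^2,\qquad\hat J=\|h(A)z_1\|^2,\qquad\hat\tau=nh_0+\sum_{j=1}^L\frac1{N_j}\sum_{r=1}^{N_j}z_r^\top(h_j-h_{j-1})(A)z_r .$$
The total cost is at most $1+(L-1)+\sum_jN_j\le m$.

By (P1), the covariance of levels $j\le k$ is
$$\frac2{N_j}\operatorname{tr}\big[(h_j-h_{j-1})(A)\,(h_k-h_{k-1})(A)\big].$$
Writing $1/N_j$ as a telescoping sum and adding the variance of the data term, we obtain
$$V=2\|f(A)\|_F^2+2\sum_{j=1}^L\Big(\frac1{N_j}-\frac1{N_{j-1}}\Big)\|f(A)-h_{j-1}(A)\|_F^2 .$$
The weights in this sum are nonnegative and total at most 1. Moreover, $f=(1+O(\rho^L))/\lambda$ and $J=(1+O(\rho^L))\|A^{-1}\|_F^2$. Proposition 3.1 now gives (3.7).

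Summation by parts yields
$$\sum_{j=1}^L\Big(\frac1{N_j}-\frac1{N_{j-1}}\Big)e_{j-1}^2=\sum_{j=1}^L\frac{e_{j-1}^2-e_j^2}{N_j}+\frac{e_L^2}{N_L}\le\frac\Gamma{m-2L}+O(\rho^{4L}),$$
which proves the last claim. ∎

## 4. Lower bounds for adaptive estimators

There are two separate obstructions. The first is the cost of locating the spectrum of $K$, and it dominates for $m\gg\sqrt\kappa$. The second is the cost of isolating the informative part of $y$, and it dominates for $m\ll\sqrt\kappa$.

### 4.1. Large budgets

We draw $K$ from a Gaussian ensemble with unknown center and width. Every product then carries essentially the same information about these two parameters, whatever the query is. Exposing a random matrix one query at a time is the method of [3, 15]. The additional difficulty here is that $y$ is strongly correlated with $K$, and the queries depend on $y$.

**Theorem 4.1 (Information bound).** *Let $\kappa\ge4$ and $m\ge1$. For every $\zeta>0$ and every positive integer $k$ with $\rho^k\le1/4$,*
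$$\frac1{R^-_{\rm sc}(m,\kappa)}\le1-2\zeta\big(1+\rho^2-16\rho^k\big)+\zeta^2\Big(\frac{(1+\rho^2)(m+k)+8}{\Lambda}+128\rho^{2k}\Big).\tag{4.1}$$

*Proof.* Fix $\varepsilon>0$ and an estimator with budget $m$ on the corresponding restricted class. We may assume $\hat\theta\in[0,\kappa]$.

We grant the estimator $k$ additional initial products, spent on $y,Ky,\dots,K^{k-1}y$. We then orthonormalize all queries and omit the dependent ones. The resulting number $Q$ of products is at most $n$, and $\mathbb EQ\le m+k$ on every instance of the class. If the estimator fails to halt on an input outside the class, we define its output to be $0$.

**Step 1: a family of random instances.** Let $G=(1-n^{-1/10})G_0$, with $G_0$ as in (P3). For $|t|\le n^{-1/4}$, put $K=\alpha_tI+\beta_tG$ and $\theta_t=\frac12+t$, where
$$\alpha_t=a-\frac12+\frac{\zeta t}{1+\rho\zeta t/b},\qquad\beta_t=\frac b{\sqrt{1+\rho\zeta t/b}}.$$
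Both $\alpha_t/\beta_t^2$ and $1/\beta_t^2$ are affine in $t$. At $t=0$,
$$\dot\alpha=\zeta,\qquad\dot\beta=-\frac{\rho\zeta}2,\qquad\ddot\alpha=-\frac{2\rho\zeta^2}b,\qquad\ddot\beta=\frac{3\rho^2\zeta^2}{4b}.\tag{4.2}$$
These values hold up to $o(1)$ throughout the range of $t$, and all estimates below are uniform in $t$.

By (P3), there is an event $\mathcal E$, determined by $G$ and with negligible complement, on which $\|G\|\le2-n^{-1/10}$ and the eigenvalue distribution of $A=K+\theta_tI$ is within $o(1)$ of $\sigma$. For large $n$, on $\mathcal E$ the instance belongs to the restricted class and $F=(1+o(1))nS/2$.

To define the data everywhere, choose a smooth function $\psi:\mathbb R\to[\frac12,2\kappa]$ that is the identity near $[1,\kappa]$ and is constant outside a compact set. Given $K$, draw $y\sim\mathcal N(0,\psi(A))$.

**Step 2: the likelihood.** Fix $y$ and the random seed. Before the $i$th product, represent the compression of $K$ to the orthogonal complement of the earlier queries in an orthonormal basis whose first vector is the $i$th query. Choose this basis as a measurable function of the past. Let $\xi_i\in\mathbb R^{n-i+1}$ be the first column of the resulting matrix. By symmetry of $K$, the columns $\xi_1,\dots,\xi_i$ are equivalent to the first $i$ answers.

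When the estimator stops, let the columns of $W$ be an orthonormal basis of the complement of all queries, again chosen from the past. Set
$$P=WW^\top,\qquad H=W^\top GW,\qquad K^\circ=K-PKP .$$
Both $W$ and $K^\circ$ are functions of $y$, the seed and $\xi_1,\dots,\xi_Q$.

The joint density of $(K,y)$ is the Gaussian density of $K$ times the conditional density of $y$. For each fixed $y$, we change variables in the first factor. Each change of basis depends only on earlier columns, and the Gaussian law is orthogonally invariant. Hence $X=(y,\xi_1,\dots,\xi_Q,H)$ has density
$$p_t(X)=\Big(\prod_{i=1}^Qg_{i,t}(\xi_i)\Big)\,\gamma_Q(H)\,\mathcal N\big(y;0,\psi(A_t)\big),\tag{4.3}$$
on the disjoint union over the possible values of $Q$, where
$$A_t=K^\circ+W(\alpha_tI+\beta_tH)W^\top+\theta_tI.$$
Here $g_{i,t}$ is the density of the first column of a principal block of $\alpha_tI+\beta_tG$ of order $n-i+1$. The factor $\gamma_Q$ is the density of a principal block of $G$ of order $n-Q$, and it does not depend on $t$.

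The estimate is a function of $X$ and the seed, whose law does not depend on $t$. It therefore suffices to bound the Fisher information $\mathcal I(t)$ of (4.3), averaged over the seed. For fixed $n$, the density and its first two $t$-derivatives are dominated by a polynomial times a fixed Gaussian density. Thus
$$\mathcal I(t)=-\mathbb E\,\partial_t^2\log p_t(X).$$

**Step 3: the columns.** The densities $g_{i,t}$ form an exponential family whose natural parameters are affine in $t$. So $-\partial_t^2\log g_{i,t}(\xi_i)$ does not depend on $\xi_i$, and it equals the Fisher information of $g_{i,t}$. This is why the correlation between $y$ and $K$ does not enter this term.

The first coordinate of $\xi_i$ has mean $\alpha_t$ and variance $(2+o(1))\beta_t^2/n$ under $g_{i,t}$. Each coordinate also has scale information $2/\beta_t^2$. Therefore
$$-\partial_t^2\log g_{i,t}\le(1+o(1))\,n\Big(\frac{\dot\alpha^2}{2b^2}+\frac{2\dot\beta^2}{b^2}\Big)=(1+o(1))\,\frac{nS}2\cdot\frac{\zeta^2(1+\rho^2)}\Lambda.\tag{4.4}$$
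The expected number of these terms is at most $m+k+o(1)$.

**Step 4: the data.** The second derivative of the logarithm of the last factor in (4.3) is bounded by a polynomial in $n$, $\|G\|$ and $\|y\|$. The complement of $\mathcal E$ therefore contributes $o(1)$. In the rest of this step we condition on a matrix $K$ in $\mathcal E$, so that $y\sim\mathcal N(0,A)$.

Write $x=A^{-1}y$. With $X$ held fixed, the derivatives of $A_t$ are
$$D=I+P(\dot\alpha I+\dot\beta G)P,\qquad D'=P(\ddot\alpha I+\ddot\beta G)P.$$
Direct differentiation gives
$$-\partial_t^2\log\mathcal N(y;0,A_t)=\|A^{-1/2}Dx\|^2-\tfrac12\operatorname{tr}\big[(A^{-1}D)^2\big]+\tfrac12\big(\operatorname{tr}(A^{-1}D')-x^\top D'x\big).\tag{4.5}$$
We bound the three terms in turn.

For the first term, let $r(\lambda)=U_k(u(\lambda))/U_k(u_0)$. Since $r(0)=1$, the vector $x-r(A)x$ lies in the span of the first $k$ queries. Hence
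$$\mathbb E\|Px\|^2\le\mathbb E\|r(A)x\|^2=n\int\frac{r^2}\lambda\,d\sigma+o(n).$$
We have $U_k(\cos\phi)^2\sin^2\phi\le1$ and $\frac2\pi\int_0^\pi\lambda^{-1}d\phi=2/\sqrt\kappa$. Also $U_k(u_0)=b(\rho^{-k-1}-\rho^{k+1})/\sqrt\kappa$. Using $\kappa/b\le16/3$ and $\rho^k\le1/4$, we get
$$\int\frac{r^2}\lambda\,d\sigma\le S\,\frac{2\kappa\rho^{2k+1}}{b(1-\rho^{2k+2})^2}\le16\rho^{2k}S .$$
By (4.2) and $A\succeq I$, for large $n$ we have $\|A^{-1/2}Dx\|\le\|A^{-1/2}x\|+2\zeta\|Px\|$. Since $\mathbb E\|A^{-1/2}x\|^2=\operatorname{tr}A^{-2}$, Minkowski's inequality gives
$$\mathbb E\|A^{-1/2}Dx\|^2\le nS(1+8\zeta\rho^k)^2+o(n).\tag{4.6}$$

For the second term, $D$ differs from $(1+\dot\alpha)I+\dot\beta G$ by a matrix of bounded norm and rank at most $2Q$. This changes the trace by $O(Q)$, which has expectation $O(1)$. By (2.2),
$$\mathbb E\operatorname{tr}\big[(A^{-1}D)^2\big]=n\int\Big(1+\zeta-\frac{\rho\zeta}2\,\frac{\lambda-a}b\Big)^2\frac{d\sigma}{\lambda^2}+o(n)\ge nS\big(1+2\zeta(1+\rho^2)\big)+o(n).\tag{4.7}$$

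For the third term, (4.2) gives $\|D'\|\le4\zeta^2/b$, and $\mathbb E\|x\|^2=\operatorname{tr}A^{-1}$. Its expectation is thus at most
$$\frac{4\zeta^2}b\operatorname{tr}A^{-1}\le\frac{nS}2\cdot\frac{8\zeta^2}\Lambda+o(n).\tag{4.8}$$

**Step 5: conclusion.** Let $\Phi$ be the right side of (4.1). Combining (4.4)–(4.8) gives
$$\mathcal I(t)\le\frac{nS}2\,\Phi+o(n).$$
Apply (P2) with $t_0=n^{-1/4}$, for which $\pi^2/t_0^2=o(n)$. If the estimator has worst-case ratio $R$ on the restricted class, then
$$\frac{(1+o(1))R}{nS/2}+\kappa^2\,\mathbb P(\mathcal E^c)\ge\frac1{(nS/2)(\Phi+o(1))}.$$
Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (4.1). ∎

### 4.2. Small budgets

We use a version of the block Krylov reduction of Chewi et al. [5]. Our starting vector $y$ depends on $K$, so we include the proof.

**Lemma 4.2.** *Fix a symmetric matrix $K$ and a vector $z_0\ne0$, and let $n>2q+1$. Let $O$ be a Haar orthogonal matrix, and let $z_1,\dots,z_q$ be independent standard Gaussian vectors. The first $q$ steps of an algorithm with oracle $OKO^\top$ and data $Oz_0$ can be simulated in distribution from*
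$$\mathcal G=\big(z_j^\top K^iz_l\big)_{0\le j,l\le q,\ 0\le i\le2q},$$
*by a randomized rule that does not depend on $K$ or $z_0$.*

*Proof.* We expose $O$ on a growing subspace $\mathcal W$. Given what has been exposed, $O$ restricts to a uniformly distributed isometry from $\mathcal W^\perp$ to $(O\mathcal W)^\perp$. We start with $\mathcal W=\operatorname{span}(z_0)$ and draw the direction of $Oz_0$ uniformly.

Let $v$ be the $j$th query. If $v$ has a component orthogonal to $O\mathcal W$, the preimage of its direction is uniform on the unit sphere of $\mathcal W^\perp$. We take this preimage to be the normalized projection of $z_j$ onto $\mathcal W^\perp$, and adjoin it to $\mathcal W$. This has the correct law because $z_j$ has not yet been used.

Now $O^\top v\in\mathcal W$. If $KO^\top v$ has a component orthogonal to $\mathcal W$, we draw the image of its direction uniformly from the unit sphere of $(O\mathcal W)^\perp$, and adjoin the direction to $\mathcal W$. This determines the answer $OKO^\top v$.

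After $j$ steps, $\mathcal W\subset\operatorname{span}\{K^iz_l:i\le j,\ l\le j\}$. We store vectors of $\mathcal W$ as formal combinations of these vectors, and we store their images explicitly. Every inner product that the procedure needs is then determined by $\mathcal G$. ∎

**Theorem 4.3 (Lower bound for small budgets).** *If $1\le m\le\sqrt\kappa/64$, then $R^-(m,\kappa)\ge c\kappa^2/m^4$.*

*Proof.* **The spectrum.** Put $q=\lceil10m\rceil$ and $\omega=\kappa/(32q^2)$, so that $\omega>1$. Let $\lambda_1,\dots,\lambda_{2q+1}$ be the extreme points of the Chebyshev polynomial of degree $2q$ on $[\omega,\kappa/2]$. Let $\ell_k$ be their Lagrange polynomials.

The signs of $\ell_k(1)$ alternate. Hence $Z=\sum_k|\ell_k(1)|$ is the modulus of that Chebyshev polynomial at 1. Comparing with its modulus at 0 gives
$$Z\le\Big(\frac{4q+1}{4q-1}\Big)^{2q}\le3 .$$
Set $\lambda_0=1$, $\pi_0=\frac12$, and $\pi_k=|\ell_k(1)|/(2Z)$ for $k\ge1$. For every polynomial $h$ of degree at most $2q$, interpolation gives $\frac12|h(1)|\le Z\sum_{k\ge1}\pi_k|h(\lambda_k)|$. Therefore
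$$\Big|\sum_{k\ge0}\pi_kh(\lambda_k)\Big|\le4\sum_{k\ge1}\pi_k|h(\lambda_k)|\le\frac4\omega\Big(\sum_{k\ge0}\pi_k\lambda_k^2h(\lambda_k)^2\Big)^{1/2}.\tag{4.9}$$

Let $K+I$ have the eigenvalue $\lambda_k$ with multiplicity $n_k=\pi_kn+O(1)$. Consider the two hypotheses $\theta=1+t/\sqrt n$ with $t\in\{0,\omega/6\}$. For large $n$, both instances and all their rotations lie in $\mathcal C_n$, and $F\ge(\frac14-o(1))n$.

**The accessible information.** Form $\mathcal G$ with $z_0=y$. In the $k$th eigenspace, let $W_k$ be the Gram matrix of the components of $y/\sqrt{\lambda_k},z_1,\dots,z_q$. The matrices $W_k$ are independent. Each is a standard Wishart matrix whose zeroth row and column have been multiplied by $(1+t/(\lambda_k\sqrt n))^{1/2}$.

By (P4), the matrix $(W_k-n_kI)/\sqrt{n_k}$ converges in total variation to the Gaussian matrix described there, with its $(0,0)$ entry shifted by $t\sqrt{\pi_k}/\lambda_k$. The array $\mathcal G$ is a linear function of the $W_k$, and this function does not depend on $t$.

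In the limit, the entries of $\mathcal G$ with $(j,l)\ne(0,0)$ are independent of the others, and their law does not depend on $t$. After centering and scaling, the remaining entries are equivalent to the family
$$\sum_k\sqrt{\pi_k}\,\lambda_kh(\lambda_k)\Big(\sqrt2\,\eta_k+\frac{t\sqrt{\pi_k}}{\lambda_k}\Big),\qquad\deg h\le2q,$$
where the $\eta_k$ are independent standard Gaussians.

By (4.9), the Mahalanobis distance between the two hypotheses is at most $(\omega/6)\cdot4/(\sqrt2\,\omega)<\frac12$. For two Gaussian laws with a common covariance, the total variation distance is at most this distance divided by $\sqrt{2\pi}$. So the two laws of $\mathcal G$ are within $0.2+o(1)$ in total variation.

**The testing argument.** Run the estimator on a randomly rotated instance. Decide $t=\omega/6$ if it stops within $q$ products and its output exceeds the midpoint of the two values of $\theta$. Otherwise decide $t=0$.

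By Lemma 4.2, the two error probabilities of this test sum to at least $0.8-o(1)$. By Markov's inequality, the estimator exceeds $q$ products with probability at most $0.1$. So for large $n$, under one of the hypotheses,
$$\mathbb P\Big(|\hat\theta-\theta|\ge\frac{\omega}{12\sqrt n}\Big)\ge\frac13 .$$
For some rotation we then have $F\cdot\mathbb E(\hat\theta-\theta)^2\ge c\omega^2$. Since $q\le11m$, the claim follows. ∎

## 5. Discussion on budget, depth distribution and condition number

We first combine the bounds over the whole range of budgets.

**Theorem 5.1 (Minimax efficiency).** *In the model of Section 2.1, for all $\kappa\ge4$ and $m\ge1$,*
$$1+c\Big(\frac{\sqrt\kappa}m+\frac{\kappa^2}{m^4}\Big)\le R^-(m,\kappa)\le R^+(m,\kappa)\le1+C\Big(\frac{\sqrt\kappa}m+\frac{\kappa^2}{m^4}\Big).$$
*The upper bound is attained by an estimator that never uses more than $m$ MVPs.*

*Proof.* If $m$ is below an absolute constant, the upper bound follows from (3.2). Otherwise, spend one MVP on the pilot (3.1) and apply Theorem 3.3 with $p=1$ to the remaining budget.

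For the lower bound, take $k=\lceil2\sqrt\kappa\rceil$ in Theorem 4.1. Then $\rho^k\le e^{-4}$, and the right side of (4.1) is at most $1-\zeta+C\zeta^2(1+m/\sqrt\kappa)$. Minimizing over $\zeta$ gives
$$R^-\ge R^-_{\rm sc}\ge1+\frac{c\sqrt\kappa}{m+\sqrt\kappa}.\tag{5.1}$$
Choose $c_0\le1/64$ so that the bound in Theorem 4.3 is at least 2 whenever $m\le c_0\sqrt\kappa$. In that range, Theorem 4.3 gives $R^--1\ge c\kappa^2/m^4$, and this term dominates $\sqrt\kappa/m$. For $m>c_0\sqrt\kappa$, both terms are at most $C\sqrt\kappa/(m+\sqrt\kappa)$, so (5.1) applies. ∎

The budget and the condition number thus enter, up to constants, only through $m/\sqrt\kappa$. The lower bound allows a random number of products and the upper bound does not use one. Randomized truncation therefore cannot improve the order of the worst-case excess error.

We next consider the constant in front of $1/m$.

**Theorem 5.2 (Leading constant).** *Fix $\kappa\ge4$. In the model of Section 2.1, as $m\to\infty$,*
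$$R^\pm_{\rm sc}(m,\kappa)=1+\Big(\frac{\rho^2(1+\rho^2)}{1-\rho^2}+o(1)\Big)\frac1m.\tag{5.2}$$
*This is attained by the estimator of Theorem 3.4 with $e_j=\rho^{2j+1}$ and with $h_j$ the partial sum of (2.1) through degree $2j$. Over the whole class,*
$$\frac{\sqrt\kappa}2-2-o(1)\le m(R^--1)\le m(R^+-1)\le\frac\pi4\sqrt\kappa+2+o(1).\tag{5.3}$$

*Proof.* In Theorem 4.1, take $k=\lceil\sqrt m\rceil$ and $\zeta=\Lambda/m$. The right side of (4.1) becomes $1-(1+\rho^2)\Lambda/m+o(1/m)$. This proves the lower bound in (5.2). It also proves the lower bound in (5.3), because
$$(1+\rho^2)\Lambda=\rho^2\,\frac{\kappa+1}{2\sqrt\kappa}\ge\Big(1-\frac4{\sqrt\kappa}\Big)\frac{\sqrt\kappa}2.$$

For the partial sums of (2.1), orthonormality gives $\int(\lambda^{-1}-h_j)^2d\sigma=\rho^{4j+2}S$. For fixed $m$, the finitely many quotients in (3.7) therefore tend to $e_{j-1}^2$ as $\varepsilon\downarrow0$, uniformly over the restricted class. By (3.8),
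$$\Gamma=\frac\rho{1-\rho^2}\cdot\frac{\rho(1-\rho^4)}{1-\rho^2}=\frac{\rho^2(1+\rho^2)}{1-\rho^2}.$$
Since $\rho^L=o(1/m)$, this proves (5.2).

For the whole class, take instead
$$e_j=\frac1{T_{2j+1}(u_0)}=\operatorname{sech}\big((2j+1)\log(1/\rho)\big),\qquad h_j(\lambda)=\frac{1-e_jT_{2j+1}(u(\lambda))}\lambda .$$
Then $|\lambda h_j-1|\le e_j$ on $[1,\kappa]$. Every quotient in (3.7) is thus at most $e_{j-1}^2$, for every instance. Comparison with an integral gives
$$\sum_{j\ge0}e_j\le1+\frac{\pi}{4\log(1/\rho)}\le1+\frac{\pi\sqrt\kappa}8.$$
The second factor in (3.8) is at most $2\sum_j(e_j-e_{j+1})\le2$. Hence $\Gamma\le2+\pi\sqrt\kappa/4$, which completes (5.3). ∎

**The geometric depth law.** In the estimator that attains (5.2), the number of probes stopped at depth $j<L$ is $N_j-N_{j+1}$. By (3.6), this is proportional to $\rho^{2j}$ up to rounding. It is the $\Gamma$-optimal law that Xu et al. derive for their quadrature estimator [20, Section 3.3], with $\kappa$ in place of their $\kappa+1$.

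In [20] the law minimizes a variance bound for one family of estimators. Here it fixes the proportions of probes at each depth, and it is applied to the trace of the inverse. Theorem 5.2 shows that, near the semicircle law, no adaptive use of the same expected number of MVPs has a smaller leading constant. This includes block Krylov methods and adaptive truncation rules.

## 6. Conclusion

We determined, up to absolute constants, how much statistical efficiency a fixed MVP budget can buy when the noise variance of a GP is estimated in the large-$n$ limit. The excess mean squared error relative to the Cramér–Rao bound has order $\kappa^2/m^4$ for budgets below $\sqrt\kappa$, and order $\sqrt\kappa/m$ above. Near the semicircle law we also found the leading constant for large budgets.

Several questions remain. For large $\kappa$, the worst-case coefficient of $\sqrt\kappa/m$ is located only between $1/2$ and $\pi/4$. Our hard instances are general positive semidefinite matrices, and particular kernel families may be easier. For nonlinear hyperparameters such as a length-scale, Theorem 3.3 assumes a pilot and does not count its cost. Finally, we have not treated finite precision or condition numbers that grow with $n$.
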